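\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RG}{R_{\mathrm{GS}}}
\newcommand{\RM}{R_{\min}}

\title{The Cost of Re-running Gale--Shapley\\ in a Random School Choice Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-round school choice model of \cite{GLV}, re-running Gale--Shapley can re-allocate more students than stability requires. We determine how many more, for $n$ students, $n$ one-seat schools, complete uniformly random preference lists and a student-optimal first round.

If $k$ students and $k$ schools are added and $\log n\ll k\ll n/\log^2 n$, the number that Gale--Shapley moves does not concentrate. It is asymptotically $\sqrt{nk/(2U(1-U))}$ with $U$ uniform on $(0,1)$, and it is asymptotically the minimum exactly when $U\ge 1/2$. We also find the limit law at the transition $k\asymp n/\log^2 n$. For larger $k=o(n)$, Gale--Shapley is asymptotically optimal and the students' average ranks in the two rounds become independent. If instead a single school is added, Gale--Shapley moves on the order of $n/\log n$ students, while $O(\sqrt n\log^2 n)$ suffice with high probability.
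\end{abstract}

\section{Preliminaries}

\subsection{Random markets for school choice}

A \emph{market} consists of a set of students and a set of schools, jointly called agents. It is \emph{balanced} if the two sets have equal size. Every school has one seat. Every agent ranks the entire other side, uniformly at random and independently, and prefers any partner to none. A matching is \emph{stable} if no student and school prefer each other to their assignments. The Gale--Shapley algorithm \cite{GS}, with students proposing, returns the student-optimal stable matching.

Following Pittel \cite{P92}, we generate the lists from independent uniform variables $X_{sh},Y_{sh}\in[0,1]$. Student $s$ prefers schools with smaller $X_{sh}$, and school $h$ prefers students with smaller $Y_{sh}$. All our markets are drawn from one population of at most $2n$ students and $2n$ schools, and they share these variables. Each has $(1+o(1))n$ agents on either side and is specified before the variables are drawn.

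Stable matchings of a balanced market are perfect. In such a matching $M$, the \emph{values} of a matched pair $(s,h)$ are $x_s=X_{sh}$ and $y_h=Y_{sh}$. Agents outside the market have value $0$. We write
\[
S(M)=\sum_s x_s,\qquad T(M)=\sum_h y_h .
\]
Limits are taken as $n\to\infty$. We write $\Rightarrow$ for convergence in distribution, and \emph{whp} for ``with probability tending to $1$''.

\section{Problem Definition}

We use the two rounds of Gajulapalli, Liu and Vazirani \cite{GLV}. In round $\cR_1$ the City computes the student-optimal matching $M$ of a balanced market $J$ with $n$ students. In round $\cR_2$ the market changes to $J'$, and the City needs a stable matching of $J'$. A student is \emph{re-allocated} if she takes part in both rounds and her school changes. Let $\RM$ be the least number of re-allocations over all stable matchings of $J'$. Let $\RG$ be the number made by the student-optimal matching $M'$ of $J'$.

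A minimum stable re-allocation can be found in polynomial time \cite{GLV,BCKLN,BHN}. However, examples in \cite{GLV} show that $\RG$ can exceed $\RM$, and that no mechanism attaining $\RM$ is dominant strategy incentive compatible (DSIC) when schools are added. Gale--Shapley is DSIC for students \cite{DF}. It is the only such stable mechanism if students may submit arbitrary partial lists \cite{AB}. We therefore ask how much the City typically loses by simply running Gale--Shapley again.

The closest earlier work is by Boehmer, Heeger and Niedermeier \cite{BHN}. They observed in experiments that a few random changes can force many re-allocations, and that re-running Gale--Shapley is close to optimal. Ahlberg, Deijfen and Sfragara \cite{ADS} proved that the total cost of the stable matching is noise sensitive in a different model, where both sides rank by common edge costs and the stable matching is unique. We know of no published limit law for $\RG$ or $\RM$.

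If only students are added, then $\RG=\RM$ by \cite{GLV}. We study two settings in which schools are added.

\subsection{Setting A (Adding New Students and New Schools)}

Here $k$ students arrive and $k$ schools open. More generally, $J'$ may be any balanced market such that exactly $2k$ agents belong to just one of $J$ and $J'$. This includes replacing $k$ students by new ones. We assume
\[
\frac{k}{\ln n}\to\infty,\qquad \frac kn\to0,\qquad
\eps:=\sqrt{\frac{k}{2n}}\,\ln n\;\to\;\gamma\in[0,\infty].
\]
For $\gamma<\infty$, let $U$ be the random variable with
\begin{equation}\label{eq:U}
\Pr[U\le u]=\frac{e^{\gamma\sqrt{u/(1-u)}}-1+u}{e^{\gamma\sqrt{u/(1-u)}}+e^{\gamma\sqrt{(1-u)/u}}-1},\qquad 0<u<1.
\end{equation}
Thus $U$ is uniform when $\gamma=0$. For $\gamma=\infty$, let $U=1/2$.

\begin{theorem}\label{thm:main}
In Setting A, let $R^-$ be the number of students of both rounds who are worse off in $M'$ than in $M$, and let $V=\max(U,1/2)$. Then
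\[
\left(\frac{R^-}{\RG},\ \frac{\RG}{\sqrt{nk/2}},\ \frac{\RM}{\sqrt{nk/2}}\right)
\Rightarrow
\left(U,\ \frac1{\sqrt{U(1-U)}},\ \frac1{\sqrt{V(1-V)}}\right).
\]
\end{theorem}

The same transition governs the students' welfare. The two average ranks below coincide in the limit when $\gamma=0$, and are independent in the limit when $\gamma=\infty$.

\begin{theorem}\label{thm:rank}
In Setting A, let $Q$ and $Q'$ be the average ranks that students give to their schools in $M$ and $M'$. For all real $a,a'$,
\[
\Pr[\,Q\le\ln n+a,\ Q'\le \ln n+a'\,]\to e^{-\nu(a,a')},
\]
where
\[
\nu(a,a')=e^{-a}+e^{-a'}-e^{-\Lambda},\qquad
\Lambda=\frac{a+a'}2+\sqrt{\frac{(a-a')^2}4+\gamma^2}.
\]
\end{theorem}

\subsection{Setting B (Adding One New School)}

Here $J'$ is $J$ together with one new school $h^*$. This is the smallest case of Setting I of \cite{GLV}. Stable matchings of a single unbalanced market such as $J'$ are analyzed in \cite{AKL,P19}; our concern is their distance from $M$.

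\begin{theorem}\label{thm:one}
In Setting B, $(\ln n/n)\,\RG$ converges in distribution to an exponential variable of mean $1$, and $\RM=O(\sqrt n\,\ln^2 n)$ whp.
\end{theorem}

\section{Comparing Two Stable Matchings}

The mechanisms of \cite{GLV} rely on all re-allocated students moving in the same direction. This fails once both sides change.

\begin{example}
Round $\cR_1$ has students $a,b$ and schools $1,2$. Round $\cR_2$ adds student $c$ and school $3$. The lists of $a,b,c$ are $(3,1,2)$, $(2,1,3)$, $(2,1,3)$. School $3$ ranks $a$ first and school $2$ ranks $c$ first. Then $M=\{(a,1),(b,2)\}$, and the only stable matching in $\cR_2$ is $\{(a,3),(b,1),(c,2)\}$. So $a$ gains and $b$ loses.
\end{example}

This section collects first-moment estimates that relate gains to losses. They leave one parameter free, and the later sections determine how Gale--Shapley selects it. The method is Knuth's integral formula \cite{K}. Pittel used it for his law of hyperbola and for locating intermediate stable matchings \cite{P92}, and Lennon and Pittel extended it to two matchings of one market \cite{LP}. Lemmas \ref{lem:one} and \ref{lem:rot} are versions of Pittel's estimates in the form we need.

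Let $L$ satisfy $\ln n\le L\le\ln^3 n$. An event is \emph{very likely} if it fails with probability $O(e^{-L})$. We use the bound
\begin{equation}\label{eq:poi}
\pi(\lambda,j):=e^{-\lambda}\lambda^j/j!\ \le\ \exp\bigl(-(\sqrt\lambda-\sqrt j)^2\bigr),
\end{equation}
which follows from $j!\ge(j/e)^j$ and $\ln x\le x-1$. We also use that summing $m$ nonnegative coordinates sends Lebesgue measure to $S^{m-1}dS/(m-1)!$.

\begin{lemma}\label{lem:one}
Very likely, every stable matching of a given balanced market with $m$ students satisfies:
\begin{enumerate}
\item[(i)] $m/2\le ST\le 2m$;
\item[(ii)] $\max_s x_s=O(LS/n)$;
\item[(iii)] if some student $f$ outside the market has $Y_{fh}>y_h$ for all its schools $h$, then $T=O(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given its values, a fixed perfect matching $N$ is stable with probability
\[
\prod_{(s,h)\notin N}(1-x_sy_h)\le\exp\Bigl(-ST+\sum_{(s,h)\in N}x_sy_h\Bigr).
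\]
The last sum is at most $\min(S,T)$. So the expected number of stable matchings violating (i) is at most the integral of $m\,\pi(ST,m-1)e^{\sqrt{ST}}$ over the violating part of $[0,m]^2$. By \eqref{eq:poi} this is $e^{-\Omega(n)}$.

Integrating over $y$ first, the expected number with $S\le2$ is at most
\[
m\int_0^2e^S(1-e^{-S})^m\,\frac{dS}S=e^{-\Omega(n)}.
\]
For $S\ge2$, the integral over $y$ is at most $\prod_s(S-x_s)^{-1}\le4S^{-m}$, because $(1-u)^{-1}\le4^u$ for $0\le u\le1/2$. So the expected number with $S\ge2$ is at most $4m\ln m$.

Requiring $\max_s x_s>\beta S$ multiplies this bound by at most $m(1-\beta)^{m-1}$. Requiring $T>CL$ and a student $f$ as in (iii) multiplies it by at most $2ne^{-CL}$. Take $\beta=CL/n$, with $C$ a large constant.
\end{proof}

Now let $M_1,M_2$ be stable matchings of balanced markets $J_1,J_2$. Write $x^i,y^i$ for the values in $M_i$ and $S_i,T_i$ for their sums. An agent has \emph{type} $i$ if its value in $M_i$ is strictly larger than its other value. Give each agent common to both markets a \emph{$0$-slot}, carrying the smaller of its two values. Give each agent of type $i$ an \emph{$i$-slot}, carrying their absolute difference. Let $A_a$ and $B_a$ be the totals carried by the $a$-slots of students and of schools, respectively. Then $S_i=A_0+A_i$ and $T_i=B_0+B_i$.

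At each endpoint, an edge of $M_i$ \emph{uses} the $i$-slot if there is one, and the $0$-slot otherwise. Every slot is used by exactly one edge of $M_1\cup M_2$. An edge has \emph{class} $ab$ if it uses an $a$-slot of a student and a $b$-slot of a school. An edge of class $00$ lies in both matchings, since otherwise it would block the one that omits it. The possible classes are
\[
\mathcal C=\{00,\,01,\,10,\,11,\,02,\,20,\,22\}.
\]
Let $e_{ab}$ be the number of edges of class $ab$.

\begin{lemma}\label{lem:two}
Very likely, all pairs $M_1,M_2$ satisfy $\sqrt{e_{ab}}=\sqrt{A_aB_b}+O(\sqrt L)$ for all $ab\in\mathcal C$.
\end{lemma}

\begin{proof}
Very likely, the variables that define any one agent's list are at least $e^{-L}n^{-3}$ away from each other and from $0$. So we need only count pairs in which every nonzero $A_a$ and $B_b$ lies in $[e^{-L}n^{-3},2n]$, and whose values satisfy Lemma \ref{lem:one}(i),(ii).

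Fix the numbers $e_{ab}$. The students have $\alpha_a=\sum_b e_{ab}$ slots of kind $a$, and the schools have $\beta_b=\sum_a e_{ab}$ slots of kind $b$. To specify the matchings and the types, first label each $0$-slot with the class of its edge. This determines all types, and hence the remaining slots. Label those too, and then pair up the slots within each class. The number of choices is at most
\begin{equation}\label{eq:count}
\prod_a\alpha_a!\ \prod_b\beta_b!\ \Big/\prod_{ab\in\mathcal C}e_{ab}!\,.
\end{equation}

Condition on the values. For $(s,h)\notin M_1\cup M_2$, the point $(X_{sh},Y_{sh})$ must avoid both rectangles $[0,x^i_s)\times[0,y^i_h)$. Summed over all pairs $(s,h)$, the area of their union is
\[
S_1T_1+S_2T_2-A_0B_0=\sum_{ab\in\mathcal C}A_aB_b .
\]
The pairs in $M_1\cup M_2$ contribute at most $\sum_i 2T_i\max_s x^i_s=O(L)$ to this sum. So both matchings are stable with probability at most $\exp(O(L)-\sum_{\mathcal C} A_aB_b)$.

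The change of variables from values to slot contents has Jacobian $1$. Moreover,
\[
\prod_aA_a^{\alpha_a}\prod_bB_b^{\beta_b}=\prod_{ab\in\mathcal C}(A_aB_b)^{e_{ab}}.
\]
Multiplying by \eqref{eq:count}, the expected number of pairs is therefore at most
\begin{equation}\label{eq:int}
e^{O(L)}\int\prod_{ab\in\mathcal C}\pi(A_aB_b,e_{ab})
\prod_{a:\,\alpha_a>0}\frac{\alpha_a\,dA_a}{A_a}\prod_{b:\,\beta_b>0}\frac{\beta_b\,dB_b}{B_b},
\end{equation}
where totals without slots are $0$. The last two products form a measure of mass $n^{O(1)}$, and there are $n^{O(1)}$ choices of $(e_{ab})$. Where some $|\sqrt{e_{ab}}-\sqrt{A_aB_b}|$ exceeds $C\sqrt L$, the first product is at most $e^{-C^2L}$ by \eqref{eq:poi}. Take $C$ large.
\end{proof}

\begin{lemma}\label{lem:rot}
In a given balanced market the following is very likely. For every $t$ between the sums $S$ of the student-optimal and school-optimal matchings, some stable matching has $S=t\,(1+O(\sqrt{L/n}))$.
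\end{lemma}

\begin{proof}
The two extreme matchings are joined by a chain of stable matchings in which each step $M_1\to M_2$ eliminates a rotation \cite[Section 2.5]{GI}. In such a step, each student who moves goes to the next school on her list that prefers her to its partner in $M_1$. Hence $A_1=B_2=0$ and $e_{01}=e_{20}$. Also, every pair outside $M_1\cup M_2$ avoids the larger rectangle $[0,x_s^2)\times[0,y_h^1)$.

These rectangles have total area $S_2T_1=\sum_{\mathcal C}A_aB_b+A_2B_1$. The pairs in $M_1\cup M_2$ contribute $O(LS_2T_1/n)\le O(L)+A_2B_1/2$. So for such steps \eqref{eq:int} gains a factor $e^{-A_2B_1/2}$, and very likely all steps have $A_2B_1=O(L)$.

Lemma \ref{lem:two} gives $\sqrt{A_2B_0}=\sqrt{A_0B_1}+O(\sqrt L)$. Therefore
\[
A_2B_0\le\sqrt{A_0B_0\cdot A_2B_1}+O(\sqrt{nL})=O(\sqrt{nL}).
\]
Since $B_0=T_2=\Omega(n/S_2)$, each step has $S_2-S_1=A_2=O(S_2\sqrt{L/n})$.
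\end{proof}

Suppose that $2\kappa=o(n)$ agents belong to just one of $J_1,J_2$. Let $R^-$ and $R^+$ count the common students who are worse off and better off in $M_2$. Define
\[
w(z)=\frac{z+\sqrt{z^2+4}}2,\qquad\text{so that}\qquad w-\frac1w=z,\qquad w'=\frac{w^2}{1+w^2}.
\]

\begin{lemma}\label{lem:prod}
When the conclusions of Lemmas \ref{lem:one} and \ref{lem:two} hold, so do the following.
\begin{enumerate}
\item[(a)] Let $L=o(\kappa)$, $\mu=\sqrt{n\kappa/2}$ and $z=n(S_2-S_1)/(\mu S_1)$. Fix $Z$. Uniformly over pairs with $|z|\le Z$ or $R^-+R^+\le Z\mu$,
\[
\frac{R^-}\mu=w(z)+o(1),\qquad \frac{R^+}\mu=\frac1{w(z)}+o(1),\qquad \frac{nA_2}{\mu S_1}=w(z)+o(1).
\]
\item[(b)] Let $\kappa\le L$ and $S_2=(1+o(1))S_1$. Then $R^-+R^+$ and $n(A_1+A_2)/S_1$ both equal
\[
(1+o(1))\,n|S_2-S_1|/S_1+O(\sqrt{nL}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Counting $0$-slots gives $R^-=e_{01}$ and $R^+=e_{02}$. Counting the other slots shows that
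\[
e_{10}+e_{11}-e_{02},\qquad e_{01}+e_{11}-e_{20},\qquad e_{20}+e_{22}-e_{01},\qquad e_{02}+e_{22}-e_{10}
\]
are the numbers of students only in $J_1$, schools only in $J_1$, students only in $J_2$ and schools only in $J_2$. Adding them gives $e_{11}+e_{22}=\kappa$. Hence $e_{20}=R^-+O(\kappa)$ and $e_{10}=R^++O(\kappa)$. Lemma \ref{lem:two} now yields
\begin{gather}
A_2B_0=R^-+O(\kappa+\sqrt{nL}),\qquad A_1B_0=R^++O(\kappa+\sqrt{nL}),\label{eq:lin}\\
\sqrt{e_{00}e_{ii}}=\sqrt{e_{0i}e_{i0}}+O(\sqrt{nL})\qquad(i=1,2).\label{eq:quad}
\end{gather}
For \eqref{eq:quad} we used $(A_0B_0)(A_iB_i)=(A_0B_i)(A_iB_0)$.

By \eqref{eq:quad}, $\min(R^-,R^+)=O(\sqrt{n(\kappa+L)})$. By \eqref{eq:lin},
\[
R^--R^+=(S_2-S_1)B_0+O(\kappa+\sqrt{nL}),
\]
where $B_0\le T_1=O(n/S_1)$. So $R^-+R^+$ is $O(\mu)$ in case (a), and $o(n)$ in both cases. It follows that $e_{00}$ and $A_0B_0$ are $(1+o(1))n$. So is $S_1T_1$, by summing over the four classes in $M_1$. As $A_0\le S_1$ and $B_0\le T_1$, we get $B_0=(1+o(1))n/S_1$. This proves (b).

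In case (a), $\kappa+\sqrt{nL}=o(\mu)$. Dividing \eqref{eq:quad} by $\mu$ and squaring gives $2e_{ii}/\kappa=R^-R^+/\mu^2+o(1)$. Averaging over $i$ gives $R^-R^+=(1+o(1))\mu^2$. Together with $(R^--R^+)/\mu=z+o(1)$ and \eqref{eq:lin}, this proves (a).
\end{proof}

\section{Gale--Shapley in Continuous Time}

By Lemma \ref{lem:prod}(a), we must find $S(M')-S(M)$ to within $o(\eps)$. Each of the two sums fluctuates by order $1$, while $\eps$ can be as small as $n^{-1/2+o(1)}$. We therefore compare the two executions of the algorithm. We use the sequential version of McVitie and Wilson \cite{MW}, with the students in a fixed order.

\begin{algorithm}
\caption{The Run on a Market $K$}
\textbf{Input:} Market $K$, with all schools empty and all positions $x_s=0$
\begin{algorithmic}
\FORALL{students of $K$, in order}
\STATE Make this student free
\WHILE{some student $s$ is free}
\STATE Raise $x_s$ at unit speed to the next $X_{sh}$ with $h\in K$; abort if $x_s$ reaches $1$
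\STATE Let $s$ apply to $h$; if $h$ is occupied, it keeps the better student and frees the other
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The elapsed time is $\sum_s x_s$. The \emph{explored set} at time $t$ is
\[
E_K(t)=\{(s,x):0<x\le x_s(t)\}.
\]
Its Lebesgue measure $|E_K(t)|$ equals $t$ while the run lasts, and the set stays constant afterwards. We define $E(N)$ for a matching $N$ in the same way from its values. Thus $|E(M_2)\setminus E(M_1)|=A_2$.

At every moment, the pairs held form a stable matching of the agents in them. Let $\tau_h$ be the time at which $h$ is first filled. On a balanced market the run ends with the student-optimal matching, at time $S=\max_h\tau_h$.

The \emph{marks} of school $h$ are the points $(s,X_{sh})$. The runs on $K$ and $K-h$ agree until a mark of $h$ is explored, and the run on $K-h$ is independent of these marks. So $\tau_h>t$ exactly when $E_{K-h}(t)$ contains no mark of $h$. If $K$ has at least as many students as schools, this gives
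\begin{equation}\label{eq:void}
\Pr[\tau_h>t\mid\text{run on }K-h]=\prod_s(1-x_s(t))\le e^{-t}.
\end{equation}
In the same way, $j$ given schools are all empty at time $t$ with probability at most $e^{-jt}$.

\begin{corollary}\label{cor:dense}
In a given balanced market the following holds with probability $1-O(n^{-2})$. For every $t$ between the sum $S$ of the student-optimal matching and $2\ln n$ with $t\ge S$, some stable matching has sum $t\,(1+O(\sqrt{\ln n/n}))$.
\end{corollary}

\begin{proof}
By \eqref{eq:void} with the two sides exchanged, the school-optimal matching has $T\le3\ln n$ with probability $1-O(n^{-2})$. Apply Lemmas \ref{lem:one}(i) and \ref{lem:rot} with $L=2\ln n$.
\end{proof}

The next lemma is Wilson's coupon-collector argument \cite{W} in continuous time.

\begin{lemma}\label{lem:coupon}
In a balanced market there are independent exponential variables $\theta_h$ of mean $1$ such that $\max_h|\tau_h-\theta_h|\to0$ in probability. In particular, $S-\ln n$ is tight, and the gap between the two largest $\tau_h$ is asymptotically exponential with mean $1$. The students' average rank is $S+o(1)$ in probability.
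\end{lemma}

\begin{proof}
Let there be $m$ schools. Given the past, the variables $X_{sh}$ of the free student $s$ at schools she has not tried are independent and uniform on $(x_s,1)$. So in the clock $\theta=-\sum_s\ln(1-x_s)$, she applies to each of these schools at rate $1$. They include all empty schools. Hence the clock readings $\theta_h$ at the times $\tau_h$ are independent exponentials.

Whp $S\le2\ln n$, and then all positions are $O(\ln^2n/n)$ by Lemma \ref{lem:one}(ii). The two clocks therefore differ by $o(1)$. By a Chernoff bound, whp every student tries $O(\ln^2n)$ schools, so applications occur at rate $m-O(\ln^2n)$. Their number minus the integral of their rate is a martingale, with variance $O(n\ln n)$ up to $\theta=3\ln n$. So the number of applications, which is the total rank, is $mS+o(n)$ in probability.
\end{proof}

Call a market \emph{short} if its students outnumber its schools by a fixed positive constant. From now on $c$ is a constant, and
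\[
I=[\ln n-c,\ \ln n+c],\qquad \delta=\ln^2n/\sqrt n .
\]

\begin{lemma}\label{lem:run}
Let $K$ be short. Statements (a) and (b) hold with probability $1-n^{-\omega(1)}$, and (c) holds whp.
\begin{enumerate}
\item[(a)] The run on $K$ lasts beyond $I$, and until then all positions are $O(\ln^3n/n)$.
\item[(b)] Let $K'$ differ from $K$ in $O(1)$ agents. If $K'$ is short, then $|E_K(t)\triangle E_{K'}(t)|=O(\delta)$ for all $t\in I$. If $K'$ is balanced, then $|E_K(t)\triangle E(N)|=O(\delta)$ for all $t\in I$ and all stable matchings $N$ of $K'$ with $|S(N)-t|\le\delta$.
\item[(c)] Let $K'$ be short and differ from $K$ in $2k$ agents, with $k$ and $\eps$ as in Setting A. Fix $Z$. Uniformly over $t,t'\in I$ with $|t'-t|\le Z\eps$,
\[
|E_{K'}(t')\setminus E_K(t)|=\eps\Bigl(w\Bigl(\frac{t'-t}\eps\Bigr)+o(1)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $1\le j\le\ln n$ and $L=10j\ln n$. The probability that at least $j$ schools are empty at time $\ln n-c$ is at most $(2e^c)^j/j!$. The set of matched agents is determined by the empty schools and the free student. So once fewer than $j$ schools are empty, the pairs held form a stable matching of one of at most $(2n+1)^j$ fixed balanced markets. Each of these differs from $K$ in $O(j)$ agents. The same applies to a short $K'$; for a balanced $K'$ we use that market itself. With probability $1-O(e^{-L/2})$, Lemmas \ref{lem:one} and \ref{lem:two} hold for all these markets and all pairs of them.

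Take $j=\lfloor\ln n\rfloor$. A student who is free before the end of $I$ cannot go on to be rejected everywhere. Indeed, the matching held meanwhile would fill all schools and have $S=O(\ln n)$, contradicting Lemma \ref{lem:one}(i),(iii). When she is next accepted, Lemma \ref{lem:one}(ii) bounds all positions. This proves (a).

Consequently $E_K(t)$ differs from the explored set of the matching held by measure $O(\ln^3n/n)$, which is $o(\delta)$ and $o(\eps)$. Now (b) follows from Lemma \ref{lem:prod}(b).

For (c), let $j\to\infty$ so slowly that $L=o(k)$. Apply Lemma \ref{lem:prod}(a) to the matchings held at times $t$ and $t'$. Here $\kappa=k+O(j)$ and $\mu S_1/n=(1+o(1))\eps$.
\end{proof}

When (a) holds, the product in \eqref{eq:void} is $(1+o(1))e^{-t}$ for $t\in I$. Likewise, independent marks avoid a union $F$ of two such explored sets with probability $(1+o(1))e^{-|F|}$.

\section{Limit Laws for Adding Students and Schools}

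Write $S=S(M)$ and $S'=S(M')$, and let $\tau_h,\tau'_h$ be the filling times in $J,J'$. By \eqref{eq:void}, the expected number of non-common schools still empty at time $\ln n-c$ is $O(k/n)=o(1)$. So only common schools matter. We first prove Theorem \ref{thm:rank}.

\begin{proof}[Proof of Theorem \ref{thm:rank}]
By Lemma \ref{lem:coupon} we may replace $Q,Q'$ by $S,S'$. Put $t=\ln n+a$ and $t'=\ln n+a'$, and take $c>|a|,|a'|$. Call a common school \emph{late} if $\tau_h>t$ or $\tau'_h>t'$. We show that any $r$ given common schools $h_1,\dots,h_r$ are all late with probability $(\nu^r+o(1))n^{-r}$. By the method of factorial moments, the number of late schools is then asymptotically Poisson with mean $\nu$, which proves the theorem.

Let $F,F'$ be the explored sets at times $t,t'$ of the runs on $J,J'$ with all $r$ schools deleted. Lemma \ref{lem:run}(c) gives
\[
|F\cup F'|-\ln n\to\Lambda\quad\text{in probability.}
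\]
For $\gamma=0$, this follows by applying the lemma with both times equal to $\min(t,t')$.

Let $m_i$ be the set of marks of $h_i$. Call $h_i$ \emph{nominally late} if $m_i$ avoids $F$ or avoids $F'$. Given $F$ and $F'$, these $r$ events are independent. Each has conditional probability at most $2e^c/n$, and whp this probability is $(\nu+o(1))/n$. So all $r$ schools are nominally late with probability $(\nu^r+o(1))n^{-r}$.

True lateness of $h_i$ is decided by the runs with only $h_i$ deleted, and these depend on the marks of the other $r-1$ schools. To compare the two notions, choose one of the two rounds for each $i$; there are $2^r$ choices. According to this choice, let $(G_i,H_i)$ be $(E_{J-h_i}(t),F)$ or $(E_{J'-h_i}(t'),F')$. It suffices to show that the events
\[
\mathcal G=\{m_i\cap G_i=\emptyset\text{ for all }i\},\qquad
\mathcal H=\{m_i\cap H_i=\emptyset\text{ for all }i\}
\]
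satisfy $\Pr[\mathcal G\triangle\mathcal H]=o(n^{-r})$.

On $\mathcal G\triangle\mathcal H$ there are an index $i$ and an integer $b\ge1$ such that
\begin{enumerate}
\item $m_i$ avoids one of $G_i,H_i$ and has at least $b$ points in the other;
\item $|m_l\cap H_l|\le b$ for every $l\ne i$.
\end{enumerate}
On $\mathcal H\setminus\mathcal G$, take $b=1$ and any $i$ with $m_i\cap G_i\neq\emptyset$. On $\mathcal G\setminus\mathcal H$, take $i$ to maximize $b=|m_i\cap H_i|$.

By Lemma \ref{lem:run}, at a cost of $n^{-\omega(1)}$ we may assume that the positions defining $F,F',G_i$ are at most $1/2$ and that $|G_i\triangle H_i|\le C\delta$. Neither these conditions nor event 2 involve $m_i$. Conditioned on avoiding $G_i$, or on avoiding $H_i$, the marks in $m_i$ are independent with density at most $2$. So, given everything except $m_i$, event 1 has probability at most $(2e^c/n)(2C\delta)^b$.

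Given $F$ and $F'$, the conditions in event 2 are independent. Each has probability at most
\[
e^{-|H_l|}\sum_{d\le b}\frac{(2|H_l|)^d}{d!}\le\frac{e^c}n(4\ln n)^b .
\]
Hence
\[
\Pr[\mathcal G\triangle\mathcal H]\le O(n^{-r})\sum_{b\ge1}\bigl(2C\delta(4\ln n)^{r-1}\bigr)^b+n^{-\omega(1)}=o(n^{-r}).\qedhere
\]
\end{proof}

When $\gamma=0$, this only shows that $S'-S\to0$, and Theorem \ref{thm:main} needs more. We will see that both runs then end with the same application. So we need the delay of a typical application from one run to the other.

Fix a common school $h$. Let $t(\xi)$ and $t'(\xi)$ be the times, possibly infinite, at which a point $\xi=(s,x)$ is explored in the runs on $J-h$ and $J'-h$. For $t(\xi)<\infty$, define the \emph{delay}
\[
\zeta(\xi)=\frac{t'(\xi)-t(\xi)}\eps .
\]

\begin{lemma}\label{lem:delay}
Let $\gamma=0$. Fix $z$ and $a<b$, and put $P=[\ln n+a,\ln n+b]$. Then
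\[
g_n(z):=\bigl|\{\xi:\ t(\xi)\in P,\ \zeta(\xi)\le z\}\bigr|\ \to\ (b-a)\,w'(z)\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Let $D(t,t')=|E_{J'-h}(t')\setminus E_{J-h}(t)|$. For $z_1<z_2$,
\[
D(v-\eps z_2,v)-D(v-\eps z_1,v)=\bigl|\{\xi:\ t'(\xi)\le v,\ \ v-\eps z_2<t(\xi)\le v-\eps z_1\}\bigr| .
\]
Integrate over $v\in P$ and divide by $\eps$. By Lemma \ref{lem:run}(c), the left side tends to $(b-a)(w(z_2)-w(z_1))$. On the right, the substitution $v=t(\xi)+\eps y$ gives
\[
\int_{z_1}^{z_2}\bigl|\{\xi:\ t(\xi)+\eps y\in P,\ \zeta(\xi)\le y\}\bigr|\,dy .
\]
The run explores measure at unit rate, so the integrand is $g_n(y)+O(\eps)$. Thus
\[
\int_{z_1}^{z_2}g_n(y)\,dy\to(b-a)\bigl(w(z_2)-w(z_1)\bigr)\quad\text{in probability.}
\]
Since $g_n$ is nondecreasing, $g_n(z)$ lies between its averages over $[z-\eta,z]$ and $[z,z+\eta]$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:shift}
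For every $\gamma\in[0,\infty]$ we have $(S'-S)/\eps\Rightarrow\zeta^*$, where $\zeta^*$ is defined by $w'(\zeta^*)=U$.
\end{lemma}

\begin{proof}
\emph{Case $\gamma=\infty$.} By Lemma \ref{lem:coupon}, $S'-S$ is tight. So the limit is $0$, and $w'(0)=1/2$.

\emph{Case $0<\gamma<\infty$.} The function $\nu$ is smooth and satisfies $\nu(a+v,a'+v)=e^{-v}\nu(a,a')$. Write $\nu_1$ for its derivative in the first argument. By Theorem \ref{thm:rank} and Lemma \ref{lem:coupon},
\[
\Pr[S'-S\le\eps z]\to\int_{-\infty}^\infty-\nu_1(a,a+\gamma z)\,e^{-\nu(a,a+\gamma z)}\,da=-\frac{\nu_1(0,\gamma z)}{\nu(0,\gamma z)} .
\]
Now $\Lambda=a+\gamma\,w((a'-a)/\gamma)$. So with $w=w(z)$ and $u=w'(z)$, the limit is
\[
\frac{1-(1-u)e^{-\gamma w}}{1+e^{-\gamma z}-e^{-\gamma w}}=\frac{e^{\gamma w}-1+u}{e^{\gamma w}+e^{\gamma/w}-1}.
\]
Since $w=\sqrt{u/(1-u)}$, this is \eqref{eq:U}.

\emph{Case $\gamma=0$.} Fix a common school $h$ and condition on the runs on $J-h$ and $J'-h$. By \eqref{eq:void}, $\tau_h\in I$ always has conditional probability at most $e^c/n$. So any set of runs of probability $o(1)$ contributes only $o(1/n)$ to the events below. We may therefore use Lemmas \ref{lem:run} and \ref{lem:delay}, with a window slightly larger than $I$.

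Let $\xi_h$ be the first mark of $h$ explored in round $\cR_1$, so that $\tau_h=t(\xi_h)$. On $\{\xi:t(\xi)\in I\}$, its density at $\xi=(s,x)$ is
\begin{equation}\label{eq:dens}
\prod_{f\ne s}\bigl(1-x_f(t(\xi))\bigr)=(1+o(1))\,e^{-t(\xi)} .
\end{equation}
Given $\xi_h$, the other marks lie outside $E_{J-h}(\tau_h)$ and have density at most $2$. Fix $Z$ and suppose $|\zeta(\xi_h)|\le Z$. Another mark can precede $\xi_h$ in round $\cR_2$ only if it lies in $E_{J'-h}(\tau_h+Z\eps)\setminus E_{J-h}(\tau_h)$. This set has measure $O(\eps)=o(1)$. So with conditional probability $1-o(1)$,
\begin{equation}\label{eq:reg}
\tau'_h=\tau_h+\eps\,\zeta(\xi_h)\qquad\text{and}\qquad|\zeta(\xi_h)|\le Z .
\end{equation}

Call $h$ \emph{irregular} if $\tau_h\in I$ and \eqref{eq:reg} fails, or if the same happens with the rounds exchanged. By \eqref{eq:dens} and Lemma \ref{lem:delay}, the expected number of irregular schools is at most $8ce^cw'(-Z)+o(1)$.

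Let $h$ and $h'$ now be the last schools filled in $J$ and $J'$. We discard events whose probability vanishes as $n\to\infty$, then $Z\to\infty$, then $c\to\infty$. So we may assume that $h,h'$ are common, that $S,S'\in I$, and that no school is irregular. Then
\[
\tau_{h'}\ \ge\ \tau'_{h'}-Z\eps\ \ge\ \tau'_h-Z\eps\ \ge\ \tau_h-2Z\eps .
\]
By Lemma \ref{lem:coupon}, whp the two largest filling times in $J$ differ by more than $2Z\eps$. Hence $h'=h$, and $(S'-S)/\eps=\zeta(\xi_h)$.

It remains to check that being last does not bias the delay. A given school $h$ is last in $J$ exactly when $\tau_h>\sigma_h$, where $\sigma_h$ is the time at which the run on $J-h$ has filled all its schools. This time is fixed by our conditioning. Integrate \eqref{eq:dens} over $t(\xi)\in I\cap(\sigma_h,\infty)$, and apply Lemma \ref{lem:delay} to each cell of an arbitrarily fine fixed partition of $I$. This gives
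\[
\Pr[h\text{ is last},\ \tau_h\in I,\ \zeta(\xi_h)\le z]=w'(z)\Pr[h\text{ is last},\ \tau_h\in I]+o(1/n).
\]
Sum over the common schools and let $c\to\infty$. We get $\Pr[S'-S\le\eps z]\to w'(z)$, so $w'(\zeta^*)$ is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:prod}(a) to $M$ and $M'$, with $L=\ln n$ and $\mu=\sqrt{nk/2}$. Its parameter is $z=(1+o(1))(S'-S)/\eps$, and $z\Rightarrow\zeta^*$ by Lemma \ref{lem:shift}. With $w=w(\zeta^*)$, we obtain jointly
\[
\frac{R^-}{\RG}\Rightarrow\frac{w}{w+1/w}=U,\qquad
\frac{\RG}\mu\Rightarrow w+\frac1w=\frac1{\sqrt{U(1-U)}} .
\]

A minimum stable re-allocation $M''$ moves at most $\RG$ students, so Lemma \ref{lem:prod}(a) applies to $M$ and $M''$ too. If $z''$ is their parameter, then $\RM/\mu=\sqrt{z''^2+4}+o(1)$. Since $M'$ is student-optimal, $z''\ge z$. Therefore
\[
\RM/\mu\ge\sqrt{\max(z,0)^2+4}-o(1).
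\]
If $z\ge0$, then $M'$ attains this bound. If $z<0$, then whp $S'<S\le2\ln n$. Corollary \ref{cor:dense} with $t=S$ gives a stable matching of $J'$ with parameter $O(\sqrt{n\ln n}/\mu)=o(1)$, and this matching attains the bound. Finally, $w'(\max(\zeta^*,0))=V$.
\end{proof}

\begin{corollary}
In Setting A, $\RG/\RM\to1$ in probability if and only if $\gamma=\infty$. For every finite $\gamma$, the limiting ratio equals $1$ with probability exactly $1/2$.
\end{corollary}

\begin{corollary}
In Setting A with $k=o(n/\ln^2n)$, for every $\rho>1$,
\[
\Pr[\RG>\rho\,\RM]\to\tfrac12\bigl(1-\sqrt{1-\rho^{-2}}\bigr).
\]
\end{corollary}

Both corollaries hold because the limiting ratio is $1$ for $U\ge1/2$ and $1/(2\sqrt{U(1-U)})$ otherwise, and because \eqref{eq:U} equals $1/2$ at $u=1/2$.

\section{Re-allocations for Adding One School}

With one more school, Gale--Shapley stops when the second-to-last school is filled. We show that the City can instead keep the students' values almost where they were in $M$.

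\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $J''$ be $J'$ with an auxiliary student placed last in the order. The run on $J'$ is the initial part of the run on $J''$. It ends at the second largest filling time of $J''$.

Fix $t\in I$. By \eqref{eq:void} and Lemma \ref{lem:run}(b), a school of $J$ is empty at time $t$ in exactly one of the runs on $J$ and $J''$ with probability $O(\delta/n)$. School $h^*$ is empty with probability $O(1/n)$. So whp the two runs have the same empty schools at all points of any fixed finite grid in $I$. Refine the grid and let $c$ grow. Lemma \ref{lem:coupon} then shows that $S(M)-S(M')$ is asymptotically exponential with mean $1$. It also shows that whp the school $g$ left empty by $M'$ is the last one filled in $J$.

For a school $h$ of $J$, let $J_h=J'-h$. This market is balanced, and $M'$ is stable in $J_g$. With $L=\ln^2n$, whp Lemma \ref{lem:prod}(b) holds for all the pairs $J,J_h$ at once. Hence
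\[
\RG=(1+o(1))\,\frac{n}{\ln n}\bigl(S(M)-S(M')\bigr)+O(\sqrt n\ln n),
\]
which proves the first claim.

For the second claim, take a grid of points $t_i$ in $I$ with spacing $\delta\ln n$. Let $N_{h,i}$ be the first stable matching of $J_h$, in a fixed enumeration, with $|S(N_{h,i})-t_i|\le\delta$, if there is one. It is independent of the marks of $h$. By \eqref{eq:void} and Lemma \ref{lem:run}(b),
\[
\Pr[\,\tau_h>t_i\text{ and }E(N_{h,i})\text{ contains a mark of }h\,]=O(\delta/n).
\]
The sum over $h$ and $i$ is $O(1/\ln n)$, so whp none of these events occurs.

Outside an event of arbitrarily small probability when $c$ is large, $S(M)$ lies in the interior of the grid's range. Let $t_i$ be the last grid point below $S(M)=\tau_g$. Whp $t_i>S(M')$. So $N_{g,i}$ exists by Corollary \ref{cor:dense}, which whp holds for all $J_h$ at once.

The set $E(N_{g,i})$ contains no mark of $g$. Thus no student prefers $g$ to her school, and $N_{g,i}$ is stable in $J'$. Finally, $|S(N_{g,i})-S(M)|=O(\delta\ln n)$. By Lemma \ref{lem:prod}(b), this matching re-allocates $O(n\delta)=O(\sqrt n\ln^2n)$ students, with a constant that does not depend on $c$.
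\end{proof}

\end{document}
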